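# Sharp Conditions for Identifying Corrupted Data by k-Means Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hou, Shin and Xiu gave sufficient conditions under which 2-means clustering of regression residuals finds all corrupted entries of a data vector. We replace their exponentially many inequalities by $s$ inequalities that are necessary and sufficient in the worst case, where $s$ is the number of corrupted entries. We then allow vector-valued data and any number of corruption sources. For sparse corruption, we prove that the worst-case success of $k$-means is decided by one explicit inequality for each pair of classes. These thresholds do not depend on $k$ or on the dimension. They are exact for even class sizes, and exact up to a rounding factor otherwise. The sparsity range, which is one third of the data for classes of equal radius, is optimal up to one entry. Without any sparsity assumption, we obtain a sufficient condition that is within a factor of two of a necessary one for even class sizes.

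**AMS subject classifications:** 62H30, 41A10, 65D15

**Key words:** Data corruption, function approximation, $k$-means clustering, exact recovery.

## 1 Introduction

A faulty sensor or a failed simulation can leave a few entries of a data set far from their true values. Robust regression can approximate the underlying function despite such entries [2, 8, 12]. Often one also wants to know which entries are wrong, without knowing how many there are.

Hou, Shin and Xiu [6] proposed to fit the data and then split the absolute residuals by 2-means clustering. Their main result [6, Theorem 4.1] guarantees exact identification under a family of inequalities indexed by subsets of the data. That theorem gives no converse. It also treats the corrupted entries as a single cluster, which excludes corruptions of very different sizes.

This paper addresses both points. Theorem 4.1 gives the necessary and sufficient condition in the setting of [6]. Our main result, Theorem 4.2, treats $k-1$ sources of corruption and data of any dimension. Suppose, for example, that there are $N$ clean entries, that source $j$ affects $m_j$ entries, and that the residuals of each class lie in a ball of radius $\rho$. If at most one third of the data is corrupted, the critical gaps between the balls are

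$$
\rho\,\frac{N+m_j}{\sqrt{Nm_j}}\quad\text{(clean class and source } j),\qquad
\rho\sqrt{\frac N{m_j}+\frac N{m_l}}\quad\text{(sources } j \text{ and } l).
$$

No other feature of the arrangement of the balls matters. Proposition 4.1 shows that this is false beyond one third. Theorem 4.3 covers arbitrary sizes and radii at the cost of an additive term.

The closest results outside [6] concern the global optimum of $k$-means. Kłopotek [9] showed that the required gaps must depend on the cluster sizes, and gave sufficient gaps. For two balls of radius $\rho$ holding $s\le m/2$ and $m-s$ points, Li and Cao [10, Theorem 4.1] proved that a gap larger than $2\rho\sqrt{m/s}$ suffices. For $s\le m/3$, Theorem 4.2 lowers this by the factor $2\sqrt{1-s/m}$.

Convex relaxations supply certificates for individual data sets [1, 3, 11]. For general $k$, the proximity condition of Li, Li, Ling, Strohmer and Wei [11] requires a margin of

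$$
\Big(\sum_p\|\overline X_p\|^2\Big)^{1/2}\Big(\frac1{m_j}+\frac1{m_l}\Big)^{1/2},
$$

where $\overline X_p$ is the centered data matrix of cluster $p$. This can be smaller than our thresholds on favorable data. For balls of radii $\rho_p$, however, the sum can reach $\sum_p m_p\rho_p^2$, whereas Theorem 4.3 involves only its largest term. For two clusters, the expression $m/\sqrt{s(m-s)}$ already occurs in the sufficient conditions of [6] and in the worst case of [11]. We know of no earlier exact worst-case criterion for an arbitrary number of unequal classes.

Sections 2 and 3 fix the notation and the method. Section 4 states the results and Section 5 evaluates them on examples. The longer proofs are in the appendices.

## 2 Setup and preliminary

Write $[m]=\{1,\dots,m\}$, and let $|\cdot|$ denote the Euclidean norm of a vector or the cardinality of a set.

### 2.1 Function approximation with corrupted data

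An unknown function $f:D\to\mathbb R^q$ is observed through

$$
y_i=f(x_i)+e_i,\qquad i\in[m].
$$

The corrupted set is $\Lambda=\{i:e_i\ne0\}$. We put $s=|\Lambda|$, $N=m-s$ and $|e|_{\min}=\min_{i\in\Lambda}|e_i|$. The case studied in [6] is $q=1$.

A regression method, such as least squares or least absolute deviations with a model matrix $A$, produces an approximation $\tilde f$. With the approximation errors $a_i=f(x_i)-\tilde f(x_i)$, the residuals are

$$
y_i-\tilde f(x_i)=e_i+a_i .
$$

As in [6], the regression enters the analysis only through bounds on $|a_i|$.

### 2.2 k-means clustering

For points $r_1,\dots,r_m$ and a nonempty $S\subset[m]$, let $\mu_S$ be the mean of $(r_i)_{i\in S}$. The $k$-means problem is to minimize

$$
J(\mathcal P)=\sum_{S\in\mathcal P}J(S),\qquad J(S)=\sum_{i\in S}|r_i-\mu_S|^2, \tag{2.1}
$$

over partitions $\mathcal P$ of $[m]$ into $k$ nonempty cells. Formula (3.1) of [6] is printed with additional weights $1/|S|$, but the objective analyzed in the proofs there is (2.1).

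We use the standard variance decomposition. If $S$ is the disjoint union of nonempty sets $S_j$, then

$$
J(S)=\sum_jJ(S_j)+\frac1{|S|}\sum_{j<l}|S_j|\,|S_l|\,|\mu_{S_j}-\mu_{S_l}|^2. \tag{2.2}
$$

## 3 The method

- **Step 1: Approximation.** Compute $\tilde f$ from all the data. Form either the absolute residuals $r_i=|e_i+a_i|$ or the signed residuals $r_i=e_i+a_i$.
- **Step 2: Identification.** Minimize (2.1). Declare clean the cell whose mean is closest to the origin, and declare all other cells corrupted.

The method needs $k$, but not $s$ or the size of any class. With absolute residuals and $k=2$ it is the method of [6], except that [6] declares the smaller cell corrupted. The two rules succeed on the same inputs whenever $s<m/2$ and $|e|_{\min}>2\max_i|a_i|$.

## 4 Theoretical results

### 4.1 Two clusters

Here $k=2$ and $r_i=|e_i+a_i|$. We say that $\Lambda$ is *identified* if $\{\Lambda,\Lambda^c\}$ is the unique minimizer of (2.1) and $\mu_\Lambda>\mu_{\Lambda^c}$.

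**Assumption 4.1.** We have $m\ge3$, $1\le s\le m/2$ and $0\le a_{\min}\le a_{\max}<|e|_{\min}$.

Call $a$ *admissible* if $a_{\min}\le|a_i|\le a_{\max}$ for all $i$. Let $H_t$ be the mean of the $t$ largest of the numbers $|e_i|$, $i\in\Lambda$, and let $h_t$ be the mean of the other $s-t$. Put

$$
\vartheta_u=\sqrt{\frac{u(m-u)}{s(m-s)}},\qquad u_*=\max\{s+1,\lfloor m/2\rfloor\}.
$$

**Theorem 4.1.** *Under Assumption 4.1, $\Lambda$ is identified for every admissible $a$ if and only if*

$$
H_s>2a_{\max}+\vartheta_{u_*}(a_{\max}-a_{\min}) \tag{4.1}
$$

*and*

$$
h_t>2a_{\max}+\frac{\vartheta_t}{1+\vartheta_t}\,H_t,\qquad 1\le t<s. \tag{4.2}
$$

*Proof.* See Appendix A. □

Every admissible $a$ arises from some regression problem. For $q=1$, take $f(x_i)=a_i$ and a full-rank $A$ with fewer than $m$ columns, all orthogonal to $a+e$. The least squares fit is then zero. For least absolute deviations, zero is a best fit if the columns are orthogonal to $\operatorname{sign}(a+e)$. Hence no weaker condition on $e$, $a_{\min}$ and $a_{\max}$ can guarantee identification.

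**Corollary 4.1.** *Fix $m,s,a_{\min},a_{\max}$ as above, and let $a_{\max}<e_-\le e_+$. Identification holds for all admissible $a$ and all corruptions whose $s$ nonzero magnitudes lie in $[e_-,e_+]$ if and only if*

$$
e_->2a_{\max}+\max\Big\{\frac{\vartheta_{s-1}}{1+\vartheta_{s-1}}\,e_+,\ \vartheta_{u_*}(a_{\max}-a_{\min})\Big\}.
$$

*Proof.* We have $H_s,h_t\ge e_-$ and $H_t\le e_+$, and $\vartheta_t$ increases for $0\le t\le s$. This gives sufficiency. For necessity, take all magnitudes equal to $e_-$ in (4.1). If $s\ge2$, also take one magnitude $e_-$ and the others $e_+$ in (4.2) with $t=s-1$. □

The function $g(u)$ of [6, Theorem 4.2] simplifies to $1+\vartheta_u$. For $s<\lfloor m/2\rfloor$, the corresponding term of that theorem is therefore too large by at least $a_{\max}-a_{\min}$.

### 4.2 Several sources of corruption

Condition (4.2) can fail even when $a_{\max}=0$, so two clusters cannot in general handle corruptions of different scales. We now let $\Lambda$ be the disjoint union of nonempty classes $\Lambda_1,\dots,\Lambda_{k-1}$, where $k\ge2$. Set $\Lambda_0=\Lambda^c$, $m_j=|\Lambda_j|$ and $\mathcal P^*=\{\Lambda_0,\dots,\Lambda_{k-1}\}$. Thus $m_0=N\ge1$.

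**Assumption 4.2.** There are pairwise disjoint closed Euclidean balls $B_j$, with centers $z_j$ and radii $\rho_j$, such that $r_i\in B_j$ for all $i\in\Lambda_j$.

The gaps are $g_{jl}=|z_j-z_l|-\rho_j-\rho_l$. We say that recovery is *guaranteed* if $\mathcal P^*$ is the unique minimizer of (2.1) for every placement of the residuals in their balls.

For example, suppose that $|a_i|\le a_{\max}$ and that source $j$ produces corruptions within distance $\sigma_j$ of an unknown offset $z_j$. The signed residuals then range over exactly the balls with

$$
z_0=0,\qquad \rho_0=a_{\max},\qquad \rho_j=a_{\max}+\sigma_j .
$$

When recovery is guaranteed, the method finds $\Lambda$ and also sorts its entries by source.

**Theorem 4.2.** *Let Assumption 4.2 hold with $\rho_j\ge\rho_0>0$ for all $j$. Put $\tau=\max_j\rho_j/\rho_0$, and suppose that*

$$
s\le\frac{m}{4\tau^2-1}. \tag{4.3}
$$

*Then recovery is guaranteed if*

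$$
\begin{aligned}
g_{0j}&>\rho_0\,\frac{N+m_j}{\sqrt{Nm_j}}, && 1\le j<k,\\
g_{jl}&>\rho_0\sqrt{\frac N{m_j}+\frac N{m_l}}, && 1\le j<l<k.
\end{aligned} \tag{4.4}
$$

*If all class sizes are even, (4.4) is also necessary. For arbitrary sizes, it is necessary after its right-hand sides are multiplied by $\sqrt{1-N^{-2}}$.*

*Proof.* See Appendix B. □

The necessity holds for every arrangement of the balls. For equal radii, (4.3) reads $s\le m/3$.

The proof shows that (4.3) and (4.4) make every gap larger than every diameter. Farthest-first traversal [5] then selects one point from each class, and assigning each point to the nearest selected point gives $\mathcal P^*$. So the global minimizer is easy to compute in this regime.

The next result shows that (4.3) is optimal up to one corrupted entry.

**Proposition 4.1.** *Let $N$ be even, $3\le s\le N$ and $\tau\ge1$, and suppose that*

$$
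s-1>\frac{m-1}{4\tau^2-1}.
$$

*There are three intervals, with radii $1,\tau,\tau$ and class sizes $N,2,s-2$, that satisfy (4.4) and admit a placement for which $\mathcal P^*$ is not optimal.*

*Proof.* Put $B_0,B_1,B_2$ on the line in this order, with

$$
g_{01}=\frac{N+2}{\sqrt{2N}}+\varepsilon,\qquad g_{12}=\sqrt{\frac N2+\frac N{s-2}}+\varepsilon,\qquad\varepsilon>0.
$$

Since $g_{02}>g_{12}+2$, we have $g_{02}^2>N/m_2+4>(N+m_2)^2/(Nm_2)$. Thus (4.4) holds.

Split each of $\Lambda_0$ and $\Lambda_1$ evenly between the endpoints of its interval, and put $\Lambda_2$ at the left endpoint of $B_2$. Then $J(\mathcal P^*)=N+2\tau^2$.

Now form three cells: the left half of $\Lambda_0$; the right half of $\Lambda_0$ with the left point of $\Lambda_1$; and all remaining points. As $\varepsilon\to0$, their cost tends to

$$
\frac{N+2}{2}+\frac{Ns}{2(s-1)}=N+1+\frac{N}{2(s-1)}.
$$

The hypothesis says that $N/(s-1)<4\tau^2-2$, so this is less than $N+2\tau^2$. □

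Outside the range (4.3), an additive correction is enough.

**Theorem 4.3.** *Let Assumption 4.2 hold with arbitrary sizes and radii, and put $\lambda=\max_jm_j\rho_j^2$. Recovery is guaranteed if*

$$
g_{jl}^2>\lambda\Big(\frac1{m_j}+\frac1{m_l}\Big)+3(\rho_j^2+\rho_l^2),\qquad 0\le j<l<k. \tag{4.5}
$$

*Conversely, if all sizes are even and recovery is guaranteed, then*

$$
g_{jl}^2>\max\Big\{\lambda\Big(\frac1{m_j}+\frac1{m_l}\Big),\ \rho_j^2+\rho_l^2\Big\},\qquad 0\le j<l<k. \tag{4.6}
$$

*In particular, every gap must then exceed half of the value required by (4.5).*

*Proof.* See Appendix C. □

## 5 Examples

The numbers below are evaluations of the formulas in Section 4.

### 5.1 Corruptions of constant magnitude

Let $a_{\min}=0$. The table compares the sufficient ratio $|e|_{\min}/a_{\max}$ reported in [6, Table 1] with the exact threshold from Theorem 4.1.

| $(m,s)$ | $(18,1)$ | $(82,4)$ | $(1220,61)$ |
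|---|---|---|---|
| Sufficient ratio in [6] | 5.18 | 5.32 | 5.29 |
| Exact threshold | 4.18 | 4.32 | 4.29 |

### 5.2 Two scales of corruption

Let $m=1000$, with twenty entries shifted by $10$ and twenty shifted by $100$. For $t=20$, the right-hand side of (4.2) exceeds $41$, while $h_t=10$. The two-cluster method therefore fails even if the fit is exact.

With signed residuals and $k=3$, Theorem 4.2 shows that recovery is guaranteed precisely when

$$
a_{\max}<\frac{10}{2+980/\sqrt{19200}}\approx1.102 .
$$

### 5.3 Many classes

Take $k$ classes of the same even size, in intervals of radius $\rho$. If each class is split evenly between its two endpoints, the proximity condition of [11] requires gaps larger than $\sqrt{2k}\,\rho$. By Theorem 4.3, gaps larger than $\sqrt8\,\rho$ suffice for every $k$ and every placement.

## 6 Summary

We determined the exact worst-case condition for the two-cluster method of [6]. For any number of sparse corruption sources and any data dimension, we showed that recovery by $k$-means is governed by the pairwise thresholds (4.4). We also found the range of sparsity in which those thresholds are valid. Beyond that range, Theorem 4.3 locates the required gaps within a factor of two for even class sizes, and an exact criterion remains open.

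## A Proof of Theorem 4.1

We use the classical reduction of one-dimensional clustering to the between-group variance; see Fisher [4]. For real $r_i$ and a set $I$ of size $u\in\{1,\dots,m-1\}$, put $\beta_u=\sqrt{(m-u)/u}$ and

$$
\Phi(I)=\sqrt{u(m-u)}\,(\mu_I-\mu_{I^c})=\beta_u\sum_{i\in I}r_i-\beta_u^{-1}\sum_{i\notin I}r_i .
$$

By (2.2), $J(\{I,I^c\})=J([m])-\Phi(I)^2/m$. Since $\Phi(I^c)=-\Phi(I)$, the set $\Lambda$ is identified exactly when it is the unique maximizer of $\Phi$.

**Lemma A.1.** *Let $\emptyset\ne I\subsetneq I'\subsetneq[m]$, with $|I|=t$ and $|I'|=u$. Let $\nu_1,\nu_2,\nu_3$ be the means over $I$, $I'\setminus I$ and $[m]\setminus I'$. Then $\Phi(I')-\Phi(I)$ is a positive multiple of*

$$
\sqrt{u(m-u)}\,(\nu_2-\nu_3)-\sqrt{t(m-t)}\,(\nu_1-\nu_2).
$$

*Proof.* Both quantities are invariant under translation, so assume $\nu_2=0$. Then

$$
\begin{aligned}
\Phi(I')-\Phi(I)&=(\beta_u-\beta_t)\,t\nu_1-(\beta_u^{-1}-\beta_t^{-1})(m-u)\nu_3\\
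&=\Big(1-\frac{\beta_u}{\beta_t}\Big)\Big(-\sqrt{t(m-t)}\,\nu_1-\sqrt{u(m-u)}\,\nu_3\Big),
\end{aligned}
$$

and $\beta_u<\beta_t$. □

We first compare $\Lambda$ with its subsets and supersets.

**Case 1: $I\subsetneq\Lambda$ with $|I|=t\ge1$.** Apply the lemma with $I'=\Lambda$. It shows that $\Phi(\Lambda)>\Phi(I)$ is equivalent to

$$
(1+\vartheta_t)\nu_2>\nu_3+\vartheta_t\nu_1 .
$$

For admissible $a$,

$$
\nu_1\le H_t+a_{\max},\qquad \nu_2\ge h_t-a_{\max},\qquad \nu_3\le a_{\max}.
$$

These bounds are attained together. Let $I$ index the $t$ largest corruptions, and take $a_i=a_{\max}e_i/|e_i|$ on $I$, $a_i=-a_{\max}e_i/|e_i|$ on $\Lambda\setminus I$, and $|a_i|=a_{\max}$ elsewhere. Hence $\Phi(\Lambda)>\Phi(I)$ for all such $I$ and all admissible $a$ if and only if (4.2) holds for this $t$.

**Case 2: $\Lambda\subsetneq I'$ with $|I'|=u<m$.** Apply the lemma with $I=\Lambda$. Now $\Phi(\Lambda)>\Phi(I')$ is equivalent to

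$$
\nu_1-\nu_2>\vartheta_u(\nu_2-\nu_3).
$$

We have $\nu_1\ge H_s-a_{\max}$, $\nu_2\le a_{\max}$ and $\nu_3\ge a_{\min}$. These bounds involve disjoint sets of indices and are again attained together. The inequality therefore holds for all admissible $a$ if and only if

$$
H_s>2a_{\max}+\vartheta_u(a_{\max}-a_{\min}).
$$

Over $s<u<m$, the largest $\vartheta_u$ is $\vartheta_{u_*}$, which gives (4.1).

The two cases prove necessity. For sufficiency, note that $|e|_{\min}>2a_{\max}$. This follows from (4.2) with $t=s-1$, or from (4.1) if $s=1$. So every corrupted residual exceeds every clean residual.

If a set contains a clean index and omits a corrupted one, exchanging the two increases $\Phi$. Every maximizer is thus a subset or a superset of $\Lambda$. By the two cases, it equals $\Lambda$. □

## B Proof of Theorem 4.2

### B.1 Necessity

**Lemma B.1.** *Let Assumption 4.2 hold, and suppose that recovery is guaranteed. For $j\ne l$ and $1\le t<m_j$,*

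$$
g_{jl}^2>4\rho_j^2\,\frac{t(m_j+m_l-t)}{m_jm_l}. \tag{B.1}
$$

*For distinct $j,l,p$ with $m_p\ge2$,*

$$
g_{jl}^2>4\rho_p^2\,\frac{\lfloor m_p^2/4\rfloor}{m_p}\Big(\frac1{m_j}+\frac1{m_l}\Big). \tag{B.2}
$$

*Proof.* For (B.1), put all of $\Lambda_l$ at the point of $B_l$ nearest to $B_j$. Put $t$ members of $\Lambda_j$ at the point of $B_j$ farthest from $B_l$, and the others at the nearest point. These three locations are collinear, with coordinates $g_{jl}$, $-2\rho_j$ and $0$ respectively.

Moving the points at $0$ into the cell $\Lambda_l$ must strictly increase the cost. Apply Lemma A.1 to these $m_j+m_l$ points, with $I=\Lambda_l$ and $I'$ the enlarged cell. Both values of $\Phi$ are positive, so $\Phi(I)>\Phi(I')$. This is (B.1).

For (B.2), put $\Lambda_j$ and $\Lambda_l$ at the closest pair of points of their balls. Split $\Lambda_p$ as evenly as possible between two antipodal points of $B_p$. By (2.2), merging $\Lambda_j$ with $\Lambda_l$ costs $g_{jl}^2m_jm_l/(m_j+m_l)$, and splitting $\Lambda_p$ saves $4\rho_p^2\lfloor m_p^2/4\rfloor/m_p$. Doing both leaves $k$ cells, so the cost must exceed the saving. □

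Use (B.1) with $j=0$ and $t=\lfloor(N+m_l)/2\rfloor<N$, and use (B.2) with $p=0$. For an integer $K\ge N$, the number $4\lfloor K^2/4\rfloor$ equals $K^2$ if $K$ is even, and is always at least $K^2(1-N^{-2})$. Taking $K=N+m_l$ and $K=N$ gives both necessity statements.

### B.2 Merging costs and splitting gains

Fix a placement and a partition $\mathcal P\ne\mathcal P^*$ into $k$ cells. Some cell meets two classes, since otherwise $\mathcal P$ would refine $\mathcal P^*$ and have the same number of cells.

For $S\in\mathcal P$, put $v_j^S=|S\cap\Lambda_j|$ and $p_j^S=v_j^S/m_j$. Let $\xi_j^S\in B_j$ be the mean over $S\cap\Lambda_j$, or any point of $B_j$ if this set is empty. Applying (2.2) to each cell and to each class gives

$$
J(\mathcal P)-J(\mathcal P^*)=\sum_{S\in\mathcal P}M_S-\sum_{j=0}^{k-1}G_j, \tag{B.3}
$$

where

$$
M_S=\frac1{|S|}\sum_{0\le j<l<k}v_j^Sv_l^S|\xi_j^S-\xi_l^S|^2,\qquad
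G_j=\frac1{m_j}\sum_{\{S,S'\}}v_j^Sv_j^{S'}|\xi_j^S-\xi_j^{S'}|^2 .
$$

The last sum runs over unordered pairs of distinct cells.

We will bound each $M_S$ from below, up to a fixed price per cell. Pricing the number of cells is the familiar Lagrangian device of [7], also present in the dual certificates of [1, 11]. The work here lies in distributing the gains $G_j$ among the cells without loss.

### B.3 Sufficiency

Translate and rescale so that $z_0=0$ and $\rho_0=1$. In this subsection, $j$ and $l$ range over $1,\dots,k-1$. Put

$$
L_j=\frac N{m_j},\qquad \gamma_j=\Big(L_j+2+\frac{m_j}N\Big)^{1/2}.
$$

Conditions (4.3) and (4.4) become

$$
\frac Ns+2\ge4\tau^2,\qquad g_{0j}>\gamma_j,\qquad g_{jl}^2>L_j+L_l. \tag{B.4}
$$

They imply

$$
2s\le N,\qquad \gamma_j\ge2\tau\ge2,\qquad g_{jl}>\gamma_j\quad(l\ne j). \tag{B.5}
$$

For the last inequality, observe that $m_l(2+m_j/N)\le2m_l+m_j\le N$, so $L_l\ge2+m_j/N$.

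Let $\hat z_j=z_j/|z_j|$. For $\xi\in B_0$, define

$$
\delta_j(\xi)=1-\langle\xi,\hat z_j\rangle\ge0,\qquad
\epsilon_j(\xi)=(g_{0j}+\delta_j(\xi))^2-\gamma_j^2>0 .
$$

The next lemma says that a point of $B_0$ cannot be near the critical distance from two corrupted balls at once.

**Lemma B.2.** *For $j\ne l$ and $\xi\in B_0$, we have $\epsilon_j(\xi)+\epsilon_l(\xi)\ge1$.*

*Proof.* Assume $g_{0j}\ge g_{0l}$, and put $\eta=g_{0j}-\gamma_j>0$. Since $\gamma_j,\gamma_l\ge2$,

$$
\epsilon_j+\epsilon_l\ge4(\eta+\delta_j+\delta_l).
$$

We may therefore assume $\eta<1/4$.

Put $X=2+g_{0j}$ and $Y=2+g_{0l}$, so that $X\ge Y\ge4$. The points $X\hat z_j$ and $Y\hat z_l$ are at distances $\rho_j-1$ and $\rho_l-1$ from $z_j$ and $z_l$. By (B.5) and the triangle inequality,

$$
X-\eta\le g_{jl}+2\le|X\hat z_j-Y\hat z_l|\le X-Y+Y|\hat z_j-\hat z_l| .
$$

Thus $|\hat z_j-\hat z_l|\ge1-\eta/4$. The parallelogram law gives

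$$
|\hat z_j+\hat z_l|^2\le3+\eta/2\le(7/4+\eta)^2 .
$$

Hence $\delta_j+\delta_l\ge2-|\hat z_j+\hat z_l|\ge1/4-\eta$, as required. □

**Step 1: The cost of one cell.** Fix $S$ and drop it from the notation. Write

$$
u=v_0,\quad V=\sum_jv_j,\quad U=u+V,\quad w=\frac uU,\quad T=\sum_jv_j(1-p_j).
$$

Let $\pi_j=(1+g_{0j})\hat z_j$ be the point of $B_j$ nearest to $B_0$, and put $\Delta_j=|\xi_j-\pi_j|^2$. Evaluate $\delta_j$ and $\epsilon_j$ at $\xi_0$.

Put $\delta_j'=\langle\xi_j-\pi_j,\hat z_j\rangle$. Expanding $|\xi_j-z_j|^2\le\rho_j^2$ gives $\Delta_j\le2\rho_j\delta_j'$. Projecting on $\hat z_j$ and using $g_{0j}\ge2\rho_j$, we get

$$
|\xi_j-\xi_0|^2\ge(g_{0j}+\delta_j+\delta_j')^2\ge\gamma_j^2+\epsilon_j+2\Delta_j. \tag{B.6}
$$

Since $V\le N/2$, Lemma B.2 gives

$$
\frac N2\sum_jv_j\epsilon_j\ge\sum_{j<l}v_jv_l(\epsilon_j+\epsilon_l)\ge\sum_{j<l}v_jv_l .
$$

Together with $m_j\ge v_j$, this yields

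$$
\sum_jv_j\Big(\frac{m_j}N+\epsilon_j\Big)\ge\frac{V^2}N. \tag{B.7}
$$

Insert (B.6) and $|\xi_j-\xi_l|^2>L_j+L_l$ into the definition of $M_S$, and then use (B.7). The result is

$$
UM_S\ge\sum_jv_jL_j(U-v_j)+u\Big(2V+\frac{V^2}N\Big)+2u\sum_jv_j\Delta_j .
$$

Now $v_jL_j=Np_j$ and $\sum_jv_jp_j=U-u-T$. Therefore

$$
M_S\ge N\Big(\sum_jp_j-1\Big)+\frac{u(N+V)^2}{NU}+\frac{NT}U+2w\sum_jv_j\Delta_j. \tag{B.8}
$$

This inequality is strict if $S$ meets two classes. If it meets two corrupted classes, strictness comes from $g_{jl}^2>L_j+L_l$. If it meets $\Lambda_0$ and exactly one corrupted class, then $u>0$ and (B.7) is strict because $\epsilon_j>0$.

**Step 2: Dividing the cost among the classes.** Define

$$
\psi(u)=\begin{cases}4u(N-u)/N,&u\le N/2,\\ N,&u>N/2,\end{cases}
\qquad \kappa=\frac{\max\{N,2u\}}U,\qquad \omega_j=\kappa+2w\Delta_j .
$$

We claim that

$$
\frac{u(N+V)^2}{NU}\ge\psi(u)+\frac{\max\{2u-N,0\}\,V}{U}.
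$$

For $u\le N/2$, use $(N+V)^2=((N-u)+U)^2\ge4(N-u)U$. For $u>N/2$, use $(N+V)^2\ge N^2+2NV$.

Since $V\ge T$ and $v_j\ge v_j(1-p_j)$, inequality (B.8) now gives

$$
M_S\ge N\Big(\sum_jp_j-1\Big)+\psi(u)+\sum_jv_j(1-p_j)\,\omega_j .
$$

Sum over the $k$ cells. We have $\sum_S\sum_jp_j^S=k-1$, and at least one of the inequalities is strict. Hence

$$
\sum_SM_S>\Big(\sum_S\psi(u^S)-N\Big)+\sum_j\sum_Sv_j^S(1-p_j^S)\,\omega_j^S. \tag{B.9}
$$

**Step 3: The clean class.** We show that the first term on the right of (B.9) is at least $G_0$. As $B_0$ has diameter $2$,

$$
G_0\le\frac4N\sum_{\{S,S'\}}u^Su^{S'}=\frac2N\sum_Su^S(N-u^S).
$$

Suppose first that every $u^S\le N/2$. Then $\psi(u^S)\ge u^S+2u^S(N-u^S)/N$, and summing gives the claim.

Otherwise exactly one cell $S_1$ has $u^{S_1}>N/2$, and $\psi(u^{S_1})=N$. Every pair of cells contains a cell other than $S_1$, so

$$
\sum_{S\ne S_1}\psi(u^S)=\frac4N\sum_{S\ne S_1}u^S(N-u^S)\ge\frac4N\sum_{\{S,S'\}}u^Su^{S'}\ge G_0 .
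$$

**Step 4: The corrupted classes.** For each $j$,

$$
\sum_Sv_j^S(1-p_j^S)\,\omega_j^S=\frac1{m_j}\sum_{\{S,S'\}}v_j^Sv_j^{S'}(\omega_j^S+\omega_j^{S'}).
$$

This is at least $G_j$ provided that

$$
|\xi_j^S-\xi_j^{S'}|^2\le\omega_j^S+\omega_j^{S'} \tag{B.10}
$$

for any two distinct cells $S,S'$ that meet $\Lambda_j$.

To prove (B.10), mark the quantities of $S'$ with primes and assume $w'\le w$. Since $1/\kappa\le1/2+V/N$, we have $\kappa\ge2-4V/N$. The cells are disjoint, so $1\le V'\le s-V$. Using $N\ge2s$, we obtain

$$
\frac N{V'}\ge\frac N{s-V}\ge\frac Ns\Big(1+\frac Vs\Big)\ge\frac Ns+\frac{4V}N .
$$

By (B.4), it follows that $\kappa+N/V'\ge2+N/s\ge4\tau^2$. Also $\kappa'\ge N/U'=(1-w')N/V'$. Consequently

$$
\kappa+\kappa'\ge(1-w')\Big(\kappa+\frac N{V'}\Big)\ge4\tau^2(1-w').
$$

The left-hand side of (B.10) is at most $4\tau^2$, and it is also at most $2(\Delta_j+\Delta_j')$. Average these two bounds with weights $1-w'$ and $w'$:

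$$
|\xi_j^S-\xi_j^{S'}|^2\le4\tau^2(1-w')+2w'(\Delta_j+\Delta_j')\le\kappa+\kappa'+2w\Delta_j+2w'\Delta_j' .
$$

This is (B.10).

Steps 3 and 4, with (B.9), give $\sum_SM_S>G_0+\dots+G_{k-1}$. By (B.3), $J(\mathcal P)>J(\mathcal P^*)$. □

## C Proof of Theorem 4.3

**Sufficiency.** We use the notation of Section B.2, with $j$ ranging over all $k$ classes. Put $w_j^S=v_j^S/|S|$ and $\Gamma_j=\lambda/m_j+3\rho_j^2$. Condition (4.5) says that $g_{jl}^2>\Gamma_j+\Gamma_l$. Since some cell meets two classes,

$$
\sum_SM_S>\sum_{S,j}\Gamma_jv_j^S(1-w_j^S)=\sum_{S,j}(\lambda+3m_j\rho_j^2)\,p_j^S(1-w_j^S).
$$

Both $\sum_{S,j}p_j^S$ and $\sum_{S,j}w_j^S$ equal $k$, so

$$
\sum_{S,j}p_j^S(1-w_j^S)=\sum_{S,j}w_j^S(1-p_j^S).
$$

Apply this identity to the terms containing $\lambda$, and use $\lambda\ge m_j\rho_j^2$. We get

$$
\begin{aligned}
\sum_SM_S&>\sum_jm_j\rho_j^2\sum_S\big[w_j^S(1-p_j^S)+3p_j^S(1-w_j^S)\big]\\
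&\ge\sum_jm_j\rho_j^2\sum_S\min\{1-p_j^S,\,3p_j^S\}.
\end{aligned}
$$

On the other hand, $B_j$ has diameter $2\rho_j$, so $G_j\le2m_j\rho_j^2\sum_Sp_j^S(1-p_j^S)$. By (B.3), it remains to show that $\sum_S\phi(p^S)\ge0$ for every probability vector $(p^S)$, where

$$
\phi(p)=\min\{1-p,3p\}-2p(1-p).
$$

Both $1-p$ and $3p$ are at least $p(3-4p)$, so $\phi(p)\ge p(1-2p)$. This settles the case in which all $p^S\le1/2$.

Otherwise one entry equals $1-\eta$ with $0\le\eta<1/2$, and $\phi(1-\eta)=-\eta(1-2\eta)$. The other entries sum to $\eta$ and are each at most $\eta$. Their total contribution is therefore at least $\eta(1-2\eta)$, which proves the claim.

**Necessity.** Let all sizes be even. Taking $t=m_j/2$ in (B.1) gives

$$
g_{jl}^2>m_j\rho_j^2\Big(\frac1{m_j}+\frac1{m_l}\Big)+\rho_j^2\ge2\rho_j^2,
$$

and the same holds with $j$ and $l$ exchanged. Hence $g_{jl}^2>\rho_j^2+\rho_l^2$. This also proves the other bound in (4.6) if the maximum defining $\lambda$ is attained at $j$ or $l$. If it is attained at a third class, that bound is (B.2). □
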